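# A Short Proof of the Regret Bounds for Episodic Multi-armed Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the regret bounds stated by Tekin and van der Schaar for FeedBAL, their algorithm for *episodic multi-armed bandits* (eMAB). These bounds are constant with high probability and logarithmic in expectation. The proof rests on one cancellation. After $k$ samples, the confidence number of FeedBAL contributes a factor $\sqrt{k+1}$, and an elementary sharpening of the Chernoff bound removes it. What remains is a geometric series.

The original statements are false if read literally. We make three repairs, show by counterexamples that none can be dropped, and prove the repaired statements with the original constants for every confidence level.

## 1. Introduction

A physician who orders tests one at a time, or a tutor who assigns exercises, must decide after each response whether to go on or to stop. Tekin and van der Schaar (2015), cited below as TvdS, model such tasks as eMAB. Their Theorem 1 bounds the regret of FeedBAL against a myopic benchmark, with high probability and independently of the number of episodes. Their Theorem 2 is the resulting bound in expectation.

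Their proof follows Abbasi-Yadkori et al. (2011). It takes two-sided confidence intervals from a self-normalized inequality and derives an implicit inequality for the number of suboptimal plays. It repeats both steps for the $stop$ action, and then solves the implicit inequality with a lemma of Antos et al. (2010). This route loses a factor of two in the coefficient of $\log(1/\delta)$, so it does not reach the stated bound.

This paper makes the following contributions:

- We bound the number of suboptimal plays by summing a geometric series. There is no implicit inequality and no separate case for $stop$. Markov's inequality at this step already improves on what the earlier argument yields.
- We reach the stated constant through a sharpened Chernoff bound, which we prove by a change of measure and Cauchy–Schwarz.
- We identify what the statements need in order to be true. The parameter $\sigma$ must cover the randomness of the feedback, the benchmark must be coupled to the learner, and the regret and the deviation gaps must be averaged in the same way.

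Sections 2 and 3 recall the model and the algorithm. Section 4 states the results, and Section 5 gives the counterexamples. Sections 6 and 7 discuss earlier work and conclude. The whole proof of the two theorems is in Appendices A–F.

## 2. Problem Formulation

### 2.1 Notation

Logarithms are natural, and $\mathrm I(\cdot)$ is an indicator. A random variable $X$ is $\sigma$-sub-Gaussian if $\mathrm E[e^{vX}]\le e^{v^2\sigma^2/2}$ for all real $v$. We use $\sinh(z/2)\ge z/2$ in the form

$$\frac1{1-e^{-z}}\le \frac{e^{z/2}}{z},\qquad z>0. \tag{1}$$

### 2.2 Problem Description

There is a finite state set $\mathcal X$, a finite nonempty set $\mathcal A$ of continuation actions, and a step limit $l_{\max}\ge2$. Let $\bar{\mathcal A}=\mathcal A\cup\{stop\}$.

Every episode begins in state $x_1=0$. Playing $a\in\mathcal A$ in step $t$ and state $x$ draws a fresh feedback $f\sim p_{t,x,a}$ and leads to state $\phi_t(x,a,f)$. Playing $stop$ ends the episode, and is forced in step $l_{\max}$. After stopping in step $T$, the learner sees

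$$C_t=c_{t,x_t,a_t}+\eta_t\quad(t<T),\qquad R_t=r_{t,x_t}+\kappa_t\quad(t\le T).$$

Here $c_{t,x,a}\in[0,c_{\max}]$ and $r_{t,x}\in[0,r_{\max}]$. The noise variables are $\sigma$-sub-Gaussian with $\sigma>0$, and are independent of each other and of the feedback draws. As usual for stochastic bandits, we take their laws to be the same in every episode. TvdS do not say this explicitly, so Remark 2 treats laws that vary.

A *triplet* is $i=(t,x,a)$ with $t<l_{\max}$ and $a\in\bar{\mathcal A}$. The last step is omitted because it involves no decision. A *sample* $Z_i$ is $R_{t+1}-C_t$ if $a\in\mathcal A$, and $R_t$ if $a=stop$. Its mean is the *gain* $g_i$. Put

$$g^*_{t,x}=\max_{a\in\bar{\mathcal A}}g_{t,x,a},\qquad \Delta_i=g^*_{t,x}-g_i .$$

A triplet, or its action, is *optimal* if $\Delta_i=0$. Let $\mathcal S$ be the set of suboptimal triplets.

### 2.3 The Benchmark

The benchmark stops when $stop$ is optimal or forced. Otherwise it plays an optimal continuation action. TvdS leave open how it breaks ties and how its run is related to that of the learner.

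We couple the two runs. Call the learner's first suboptimal play in an episode its *deviation*. Before the deviation, the benchmark takes the learner's actions and receives the learner's feedback. From then on it follows its own rule with fresh feedback. Under Assumption 1 below, this is a valid run of the benchmark. If there are no ties, the coupling does not affect the expected regret.

### 2.4 Definition of the Regret

The gain of a path from step $t$ onward is $r_{T,x_T}-\sum_{s=t}^{T-1}c_{s,x_s,a_s}$. Let $D_\rho$ be the gain of the benchmark's path minus that of the learner's path in episode $\rho$. The regret of TvdS is

$$R(n)=\sum_{\rho=1}^nD_\rho .$$

Their *deviation gap* at $i=(t,x,a)$ is the largest expected gain of the benchmark from $(t,x)$, minus the smallest expected gain obtainable from $(t,x)$ by starting with $a$. The word "expected" has two readings, and we cover both.

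- If only the observation noise is averaged out, the extremes are over paths of positive probability. We call this gap $\Omega_i$. It matches $R(n)$.
- If the feedback is also averaged out, the extremes are over tie-breaking rules and over policies, respectively. We call this gap $\bar\Omega_i$. It matches $\bar R(n)=\sum_{\rho\le n}\mathrm E[D_\rho\mid\mathcal G_\rho]$.

Here $\mathcal G_\rho$ is the history up to and including the choice of the deviating action in episode $\rho$, or up to the end of that episode if there is no deviation. We always have $\bar\Omega_i\le\Omega_i$ and $\mathrm E[\bar R(n)]=\mathrm E[R(n)]$. With deterministic transitions the two gaps coincide.

## 3. The Learning Algorithm

FeedBAL takes $\sigma$ and $\delta\in(0,1]$ as inputs. Let

$$K=l_{\max}|\mathcal X||\bar{\mathcal A}|,\qquad L=K/\delta .$$

If triplet $i$ has $k$ recorded samples with average $\hat g_i(k)$, its *index* is

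$$u_i(k)=\hat g_i(k)+\mathrm{conf}(k),\qquad \mathrm{conf}(k)=\sqrt{\frac{k+1}{k^2}\,4\sigma^2\log\big(L\sqrt{k+1}\big)},$$

with $u_i(0)=\infty$. In each step $t<l_{\max}$, FeedBAL plays an action of largest index, and $stop$ wins ties.

At the end of an episode it records a sample for each continuation triplet played, and a $stop$ sample for each step-state pair visited. In particular, every play of a triplet gives that triplet a new sample.

If a triplet receives only finitely many samples, we extend its list by independent copies of $Z_i$ for the analysis. Then $u_i(k)$ is defined for every $k$.

## 4. Performance Bounds for FeedBAL

We work under two assumptions. The first is Assumption 1 of TvdS.

**Assumption 1.** If $stop$ is optimal at $(t,x)$, then no other action is optimal there.

**Assumption 2.** For every triplet $i$, the variable $Z_i-g_i$ is $\sqrt2\sigma$-sub-Gaussian.

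TvdS also use the second property. They derive it from $Z_i-g_i=\kappa_{t+1}-\eta_t$, an identity that omits the fluctuation of $r_{t+1,x_{t+1}}$. The property is automatic for deterministic transitions. Corollary 1 shows how to secure it in every instance.

For $i\in\mathcal S$, define

$$A_i=\frac{16\sigma^2}{\Delta_i^2},\qquad B_i=3+A_i\log(A_iL)=3+\frac{16\sigma^2}{\Delta_i^2}\log\frac{16\sigma^2K}{\Delta_i^2\delta}.$$

Since $A\log A\ge-1/e$, we have $B_i>2$.

The first lemma is classical. It says that an index is unlikely ever to fall below its gain.

**Lemma 1.** For every triplet $i$, $\ \Pr(\exists k:\ u_i(k)<g_i)\le1/L$.

The second lemma saves a factor of order $\sqrt{k+1}$ in the Chernoff bound.

**Lemma 2.** Let $S_k$ be a sum of $k\ge1$ i.i.d. $1$-sub-Gaussian variables. For all $\lambda>0$ and $s\in\mathbb R$,

$$\Pr(S_k\ge s)\le\frac{4e^{\lambda^2}}{\lambda^2\sqrt{k+1}}\;e^{k\lambda^2/2-\lambda s}.$$

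This saving cancels the $\sqrt{k+1}$ inside the logarithm in $\mathrm{conf}(k)$. The probability that a suboptimal index reaches $g^*_{t,x}$ therefore has a geometric bound, and summing it gives the next lemma.

**Lemma 3.** For every $i=(t,x,a)\in\mathcal S$, $\ \Pr\big(\exists k\ge\lfloor B_i\rfloor:\ u_i(k)\ge g^*_{t,x}\big)\le1/L$.

The main theorem follows by excluding one event for each triplet.

**Theorem 1.** With probability at least $1-\delta$, FeedBAL plays each $i\in\mathcal S$ at most $B_i$ times in total, and for all $n$,

$$R(n)\le\sum_{i\in\mathcal S}\Omega_i\left(3+\frac{16\sigma^2}{\Delta_i^2}\log\frac{16\sigma^2K}{\Delta_i^2\delta}\right).$$

On the same event, the bound also holds with $\bar R(n)$ and $\bar\Omega_i$ in place of $R(n)$ and $\Omega_i$.

In expectation the smaller gaps suffice, so one statement covers both readings. Let $\bar\Omega_{\max}=\max_i\bar\Omega_i$.

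**Theorem 2.** For $\delta=1/n$,

$$\mathrm E[R(n)]\le\bar\Omega_{\max}+\sum_{i\in\mathcal S}\bar\Omega_i\left(3+\frac{16\sigma^2}{\Delta_i^2}\log\frac{16\sigma^2Kn}{\Delta_i^2}\right).$$

Assumption 2 restricts only the tuning of the algorithm.

**Corollary 1.** Both theorems hold without Assumption 2 if $\sigma^2$ is replaced by $\sigma^2+r_{\max}^2/8$ in the algorithm and in the bounds.

**Remark 1.** The earlier argument bounds the number $N$ of plays of $i$ through

$$N\le1+A_i\log L+\tfrac12A_i\log(1+N).$$

The substitution made by TvdS gives $N\le3+A_i\log(A_iL^2)$. Better algebra cannot give $B_i$: for fixed $A_i$ and $L\to\infty$, the inequality allows $N=A_i\log L+\frac12A_i\log\log L+O(1)$.

**Remark 2.** Lemma 2 is needed only for the exact constant in Theorem 1. With Markov's inequality in its place, the same proof gives Theorem 1 with $3+A_i\log(A_iL^{4/3})$ instead of $B_i$, and Theorem 2 still holds unchanged (Appendix H). This version also allows the noise laws to vary between episodes. For varying laws we do not prove Theorem 1 with $B_i$ itself.

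## 5. Illustrative Examples

The examples show that each repair is needed. All have $\mathcal X=\{0,1\}$ and no observation noise. They satisfy the hypotheses of TvdS for every $\sigma>0$.

**Assumption 2 cannot be dropped**

Take $l_{\max}=2$, one continuation action, zero costs, $r_{1,x}=1/4$ and $r_{2,x}=x$. The second state is a fair coin, so continuing has gain $1/2$.

Let $\sigma=\delta=1/n$, with $n$ so large that $\mathrm{conf}(1)<1/4$. FeedBAL stops in episode 1 and continues in episode 2. With probability $1/2$ it then sees the sample $0$ and never continues again. Hence $\mathrm E[R(n)]\ge(n-2)/8$, while the claimed bounds stay bounded as $n\to\infty$. This refutes the bound in expectation. Since $R(n)\le n$, it also refutes the high probability bound.

**The runs must share their feedback**

In the same instance take $\sigma=1$ and $\delta<1/4$, so that Assumption 2 holds. Run the benchmark independently of the learner.

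With probability at least $1-\delta$, the learner stops in step 1 only a bounded number of times. On that event, $R(n)$ is within a constant of the difference of two independent $\mathrm{Bin}(n,1/2)$ variables. So it exceeds any fixed bound with probability at least $1/2-\delta-o(1)$, which is eventually larger than $\delta$.

**The runs must share their ties**

Take $l_{\max}=3$, $\mathcal A=\{a,b\}$, $\sigma=1$ and

$$r_{1,x}=0,\qquad r_{2,x}=1,\qquad r_{3,x}=(1+G)x,\qquad G>0.$$

In step 1, action $a$ leads to state 1 with probability $p$ and to state 0 otherwise. Action $b$ leads to state 0 and costs $c$. All other costs vanish, and step 2 leaves the state unchanged. Every sample is deterministic, so Assumption 2 holds.

Let $p=1$ and $c=0$, so that $a$ and $b$ are tied in step 1. Since $\mathrm{conf}$ is strictly decreasing, FeedBAL opens with $a$ in at most $(n+1)/2$ episodes. Against a benchmark that always opens with $a$, its regret is at least $G(n-1)/2$.

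**The two readings cannot be mixed**

In the last instance let $c=1/2$, and let FeedBAL break ties by a fixed order. Let $\beta$ be the sum of $B_i$ over the suboptimal triplets of step 1. It is of order $\log(1/\delta)$ and does not depend on $p$ or $G$. Set $p=1/\beta$, and fix $\delta$ so small that $p^5>\delta$.

As $G\to\infty$, we have $\sum_{i\in\mathcal S}\bar\Omega_iB_i=4G+O(1)$. Indeed, step 1 contributes $\beta pG+O(1)$, the triplet $(2,1,stop)$ contributes $3G+o(1)$, and the other terms are bounded.

FeedBAL opens with $b$ at least five times. Otherwise the index of $b$ would stay at least $1/2+\mathrm{conf}(4)>1$, whereas the index of an opening action played infinitely often tends to a gain of at most 1.

With probability $p^5$, the coupled benchmark reaches state 1 in the first five such episodes. Every $D_\rho$ is nonnegative here, so then $R(n)\ge5G$ for large $n$. Thus Theorem 1 fails if $R(n)$ is paired with $\bar\Omega_i$.

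## 6. Related Work

The model, the algorithm, the form of the bounds and the idea of charging an episode to its first deviation are due to TvdS. The closest analysis is that of UCB($\delta$) by Abbasi-Yadkori et al. (2011). Lemma 1 is the scalar case of their self-normalized bound. We prove it by the mixture method of Robbins and Siegmund (1970) and claim no novelty for it. Appendix A is the optional skipping argument of Doob (1936).

Comparing each index with a fixed threshold and summing over sample sizes is standard for UCB algorithms; see Audibert et al. (2009) and Lattimore and Szepesvári (2020, Chapters 7–8). Krishnamurthy (2025) gives a short general account of logarithmic expected regret for optimistic algorithms, with unspecified constants. Here the threshold comparison is used to obtain a prescribed constant over an unbounded number of episodes.

The square-root factor missing from the Chernoff bound goes back to Bahadur and Ranga Rao (1960). Finite-sample versions include those of Talagrand (1995), Polyanskiy et al. (2010, Lemma 47) and Fan et al. (2012). The usual proof applies the Berry–Esseen theorem after exponential tilting.

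Lemma 2 keeps the tilting, but then bounds the covariance of a sum with a bounded increasing function. That device comes from the concentration inequality approach in Stein's method (Chen and Shao, 2001). The last inequality in (4) is the familiar comparison of triangular discrimination with Hellinger distance (Le Cam, 1986). What we add is their combination in Lemma 2 and the cancellation in Lemma 3.

## 7. Conclusion

After three repairs, the regret bounds of FeedBAL hold with their original constants. Optimal indices stay above the best gain by Ville's inequality, and suboptimal indices fall below it by a geometric series. We leave open whether the exact constant of Theorem 1 survives when the noise laws vary between episodes.

## References

Abbasi-Yadkori, Y., Pál, D., and Szepesvári, C. Improved algorithms for linear stochastic bandits. *NIPS*, 2011. See also arXiv:1102.2670, Section 4.

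Antos, A., Grover, V., and Szepesvári, C. Active learning in heteroscedastic noise. *Theoret. Comput. Sci.* 411, 2010.

Audibert, J.-Y., Munos, R., and Szepesvári, C. Exploration–exploitation tradeoff using variance estimates in multi-armed bandits. *Theoret. Comput. Sci.* 410, 2009.

Bahadur, R. R. and Ranga Rao, R. On deviations of the sample mean. *Ann. Math. Statist.* 31, 1960.

Chen, L. H. Y. and Shao, Q.-M. A non-uniform Berry–Esseen bound via Stein's method. *Probab. Theory Related Fields* 120, 2001.

Doob, J. L. Note on probability. *Ann. of Math.* 37, 1936.

Fan, X., Grama, I., and Liu, Q. Sharp large deviation probabilities for sums of independent bounded random variables. arXiv:1206.2501, 2012.

Hoeffding, W. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58, 1963.

Krishnamurthy, V. Why most optimism bandit algorithms have the same regret analysis: a simple unifying theorem. arXiv:2512.18409, 2025.

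Lattimore, T. and Szepesvári, C. *Bandit Algorithms*. Cambridge University Press, 2020.

Le Cam, L. *Asymptotic Methods in Statistical Decision Theory*. Springer, 1986.

Polyanskiy, Y., Poor, H. V., and Verdú, S. Channel coding rate in the finite blocklength regime. *IEEE Trans. Inform. Theory* 56, 2010.

Robbins, H. and Siegmund, D. Boundary crossing probabilities for the Wiener process and sample sums. *Ann. Math. Statist.* 41, 1970.

Talagrand, M. The missing factor in Hoeffding's inequalities. *Ann. Inst. H. Poincaré Probab. Statist.* 31, 1995.

Tekin, C. and van der Schaar, M. Episodic multi-armed bandits. arXiv:1508.00641, first version 2015.

Ville, J. *Étude critique de la notion de collectif*. Gauthier-Villars, 1939.

# APPENDICES

## A. The Samples of a Triplet

Fix $i$, and let $Z^{(1)},Z^{(2)},\dots$ be its extended list of samples. These are i.i.d. copies of $Z_i$, because whether a sample will be recorded is settled before its feedback and noise are drawn.

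To check this, take bounded functions $f_1,\dots,f_k$ with $\mathrm E[f_j(Z_i)]=1$. The product of $f_j(Z^{(j)})$ over those $j\le k$ recorded so far is a bounded martingale in the episode number. Its limit has mean 1, and the appended copies do not change that mean. Taking normalized indicators for the $f_j$ gives the claim. We never need independence between different triplets.

By Assumption 2, the variables $X_j=(Z^{(j)}-g_i)/(\sqrt2\sigma)$ are $1$-sub-Gaussian. With $S_k=X_1+\dots+X_k$, we have for $k\ge1$

$$u_i(k)=g_i+\frac{\sqrt2\sigma}{k}(S_k+b_k),\qquad b_k=\sqrt{2(k+1)\log\big(L\sqrt{k+1}\big)}. \tag{2}$$

## B. Proof of Lemma 1

For each real $v$, the process $e^{vS_k-kv^2/2}$ is a nonnegative supermartingale starting at 1. Hence so is its average over a standard normal $v$,

$$M_k=\frac1{\sqrt{k+1}}\exp\frac{S_k^2}{2(k+1)}.$$

By (2), $u_i(k)<g_i$ implies $S_k<-b_k$, and so $M_k>L$. The inequality of Ville (1939) says that a nonnegative supermartingale starting at 1 ever reaches $L$ with probability at most $1/L$. ∎

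## C. Proof of Lemma 2

Put

$$w=\lambda^2,\qquad \varepsilon=e^{kw/2-\lambda s},\qquad Y_j=e^{w/2-\lambda X_j},\qquad V=Y_1\cdots Y_k/\varepsilon,$$

where the $X_j$ are the summands of $S_k$. Then $S_k\ge s$ if and only if $V\le1$.

Let $\nu$ be the law of $Y_1$. Since $\mathrm E[1/Y_1]\le1$, the measure $y^{-1}\nu(dy)$ has mass at most 1. Put the missing mass at 0, and let $Y_1,\dots,Y_{k+1}$ be i.i.d. with the resulting law under $Q$. Then $\Pr(S_k\ge s)=\varepsilon\,\mathrm E_Q[V\,\mathrm I(V\le1)]$, and

$$\mathrm E_Q[Y_1]=1,\qquad \mathrm E_Q[Y_1^2]=\mathrm E[Y_1]\le e^w,\qquad \mathrm E_Q\big[\sqrt{Y_1}\big]=\mathrm E\big[Y_1^{-1/2}\big]\le e^{-w/8}. \tag{3}$$

Let $h(v)=v/(1+v)$. For all $v,y\ge0$, using $(\sqrt y+1)^2\ge1+y$,

$$(y-1)\big(h(vy)-h(v)\big)=\frac{v(y-1)^2}{(1+v)(1+vy)}\ge\frac v2\,\mathrm I(v\le1)\,(\sqrt y-1)^2. \tag{4}$$

Take $v=V$ and $y=Y_{k+1}$, and write $H=h(VY_{k+1})$. The term $(Y_{k+1}-1)h(V)$ has mean zero under $Q$. So (3) and (4) give

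$$(1-e^{-w/8})\,\mathrm E_Q[V\,\mathrm I(V\le1)]\le\mathrm{Cov}_Q(Y_{k+1},H).$$

The variable $H$ is symmetric in $Y_1,\dots,Y_{k+1}$. It lies in $[0,1]$, so its variance is at most $1/4$. By symmetry and Cauchy–Schwarz,

$$\mathrm{Cov}_Q(Y_{k+1},H)=\mathrm{Cov}_Q\Big(\frac{Y_1+\dots+Y_{k+1}}{k+1},H\Big)\le\frac{e^{w/2}}{2\sqrt{k+1}}.$$

Finally, (1) gives $1/(1-e^{-w/8})\le8e^{w/16}/w\le 8e^{w/2}/w$. ∎

## D. Proof of Lemma 3

Let $\lambda=\Delta_i/(2\sqrt2\sigma)$, so that $w=\lambda^2=2/A_i$. By (2), $u_i(k)\ge g^*_{t,x}$ if and only if $S_k\ge s$, where $s=2\lambda k-b_k$.

The arithmetic–geometric mean inequality gives $\lambda b_k\le w(k+1)/2+\log(L\sqrt{k+1})$. Therefore

$$e^{kw/2-\lambda s}\le L\sqrt{k+1}\;e^{-(k-1/2)w}. \tag{5}$$

When (5) is inserted in Lemma 2, the square roots cancel:

$$\Pr\big(u_i(k)\ge g^*_{t,x}\big)\le\frac{4L}{w}\,e^{-(k-3/2)w}.$$

Let $m=\lfloor B_i\rfloor$, so that $m-2\ge A_i\log(A_iL)$. Summing with (1),

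$$\sum_{k\ge m}\Pr\big(u_i(k)\ge g^*_{t,x}\big)\le\frac{4L}{w^2}\,e^{-(m-2)w}\le A_i^2L\,(A_iL)^{-2}=\frac1L.\qquad∎$$

## E. Proof of Theorem 1

Exclude the event of Lemma 1 for each optimal triplet, and the event of Lemma 3 for each suboptimal one. The total probability excluded is at most $K/L=\delta$.

Suppose that $i=(t,x,a)\in\mathcal S$ is played while it has $k$ samples. Its index is at least that of an optimal action, which is at least $g^*_{t,x}$. Hence $0\le k<\lfloor B_i\rfloor$. Every play adds a sample before $i$ can be played again, so $i$ is played at most $B_i$ times.

An episode without a deviation contributes zero to both regrets. If the deviation is at $i=(t,x,a)$, the two paths agree up to $(t,x)$ and their earlier costs cancel. The definitions of the gaps then give

$$D_\rho\le\Omega_i,\qquad \mathrm E[D_\rho\mid\mathcal G_\rho]\le\bar\Omega_i. \tag{6}$$

These gaps are positive. By backward induction, the benchmark's mean gain from $(t,x)$ is at least $g^*_{t,x}\ge r_{t,x}$. Playing $a$ and stopping as soon as possible has mean gain $g_i$. Thus $\Omega_i\ge\bar\Omega_i\ge\Delta_i>0$.

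At most $B_i$ episodes deviate at $i$, so summing (6) proves both bounds. ∎

## F. Proof of Theorem 2

By (6), $\bar R(n)\le n\bar\Omega_{\max}$ almost surely. By Theorem 1, $\bar R(n)\le\sum_{i\in\mathcal S}\bar\Omega_iB_i$ outside an event of probability at most $1/n$. Take expectations and use $\mathrm E[R(n)]=\mathrm E[\bar R(n)]$. ∎

## G. Proof of Corollary 1

By the lemma of Hoeffding (1963), a variable with values in $[0,r_{\max}]$ is $(r_{\max}/2)$-sub-Gaussian after centering. For a continuation triplet, $Z_i-g_i$ is the sum of three independent terms: $\kappa_{t+1}$, $-\eta_t$ and the centered value of $r_{t+1,x_{t+1}}$. Its squared sub-Gaussian parameter is therefore at most $2\sigma^2+r_{\max}^2/4$. For $stop$ it is at most $\sigma^2$. So Assumption 2 holds with the new parameter. ∎

## H. Proof of Remark 2

Allow the noise laws to depend on the episode, with Assumption 2 holding in each episode. Extend a finite list $X_1,X_2,\dots$ by zeros. Conditioning on the episode that supplies the $k$th sample shows that $e^{vS_k-kv^2/2}$ is still a supermartingale. So Lemma 1 holds.

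Write $A=A_i$. Markov's inequality, (5) and $k+1\le Ae^{(k+1)/A}$ give

$$\Pr\big(u_i(k)\ge g^*_{t,x}\big)\le L\sqrt A\,e^{-3(k-1)/(2A)}.$$

By (1), for every integer $m\ge1$,

$$\sum_{k\ge m}\Pr\big(u_i(k)\ge g^*_{t,x}\big)\le\tfrac23LA^{3/2}\,e^{-3(m-3/2)/(2A)}. \tag{7}$$

For $m=\lfloor3+A\log(AL^{4/3})\rfloor$, the right side is at most $1/L$. Appendix E then gives the high probability claim.

For $m=\lceil3/2+A\log(AL)\rceil\le B_i-1/2$, the right side of (7) is at most $\frac23L^{-1/2}\le1/3$, since $L\ge4$. So the number $W_i$ of integers $k\ge0$ with $u_i(k)\ge g^*_{t,x}$ has mean at most $B_i$.

Outside the events of Lemma 1, which have total probability at most $\delta$, each $i\in\mathcal S$ is played at most $W_i$ times. By (6),

$$\mathrm E[R(n)]\le\delta n\bar\Omega_{\max}+\sum_{i\in\mathcal S}\bar\Omega_iB_i,$$

which is Theorem 2 when $\delta=1/n$. ∎
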